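# A Short Regret Analysis for Feature-Based Inventory Control with Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem definition:*** We revisit the main theorem of Ding, Huh and Rong (2021) on their feature-based adaptive inventory (FAI) algorithm. It asserts an average regret of $O(\log T/T)$ for perishable inventory and $O(1/\sqrt T)$ for nonperishable inventory. ***Academic/practical relevance:*** The difficult part is the cost of leftover stock, which is usually analyzed through an auxiliary queue. ***Methodology:*** We replace the queue by one convexity inequality, which shows that each period's demand removes a fixed fraction of the inherited regret in expectation. ***Results:*** For every feature process, carry-over multiplies regret by at most a constant. The theorem as stated is false, because it omits a nondegeneracy condition on the features, and we give a counterexample. With that condition we prove both stated bounds and improve the nonperishable rate to $O(\log T/T)$. Without it, a matrix step size attains $O(\log T/T)$ in both cases. ***Managerial implications:*** Targets can be learned as if the product were perishable. With symmetric demand noise, carry-over at most doubles the regret.

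**Keywords:** Censored Demand, Features, Inventory Carry-over, Regret

## 1 Introduction

A retailer who learns stock levels from features can pay twice for a poor estimate. The current order is wrong, and its leftovers may make the next target unreachable. How much can the second effect add to the first?

We answer this question in the model of Ding, Huh and Rong (2021), abbreviated DHR, and obtain a short proof of their main result, Theorem 2, in corrected form. All our references to DHR, including the counterexample, concern that working paper. We have not checked the hypotheses of the later journal version (Ding et al., 2024).

### 1.1 Literature Review

Three lines of work bear on the proof.

**Learning with inventory carry-over:** Huh and Rusmevichientong (2009) bounded the gap between implemented and desired inventory by the waiting time in a queue. Shi et al. (2016) extended this method to several products. Hihat et al. (2023) and Lyu et al. (2024) instead changed the algorithm so that it updates in cycles or minibatches. The simplest general reduction we know is that of Pineci and Xu (2026), who use a scalar queue to charge the gap to the total movement of the target. They obtain polylogarithmic regret for strongly convex losses. With features, even the optimal target typically moves a total distance of order $T$, so their reduction does not directly give the bounds needed here.

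**Models with features:** DHR is the closest work. Its nonperishable analysis establishes a convergence rate for the iterates, compares excess inventory with a waiting time, and imports a sixth-moment queueing bound from Huh and Rusmevichientong (2009). Han et al. (2026) also use a waiting time process, for contextual pricing and stocking. We take the model and algorithm from DHR. The cancellation in our Equation (7) also appears in the proof of their Proposition 1, for the clairvoyant policy.

**Online convex optimization:** Section 4.1 is the telescoping argument of Hazan et al. (2007) for projected gradient descent (Zinkevich, 2003), which DHR also use. Section 5.2 adapts the online Newton step and determinant estimate of Hazan et al. (2007). Xu and Wang (2021) applied that method to pricing with arbitrary features. We claim no novelty for these techniques.

### 1.2 Main Results and Contributions

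First, Lemma 2 shows that nonperishable regret is at most a constant times perishable regret. Its proof is a drift argument of the Foster–Lyapunov type (Meyn and Tweedie, 1993). The step that we believe is new is to measure inventory from the *optimal* level and use the excess cost itself as the Lyapunov function. The lemma needs no queue, no convergence of the iterates, and no information about step sizes. It replaces all of Section 4.2 of DHR, together with the results imported there, and gives a better rate.

Second, Theorem 2 of DHR cannot be proved exactly as stated, since both parts fail on an instance satisfying its hypotheses (Proposition 3). We therefore add one hypothesis, Assumption (g). Theorem 1 then gives both conclusions for the unchanged algorithm, with the original constant in part (a).

Third, if the step size may be changed, Assumption (g) is unnecessary. Theorem 4 gives the rate $O(\log T/T)$ in both cases for arbitrary features.

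### 1.3 Organization of the Paper

Sections 2 and 3 give the model and the algorithm. Section 4 contains the whole proof of the main theorem. Section 5 treats arbitrary features, and Section 6 concludes.

## 2 Problem Formulation

**Random Demand:** In period $t$ the manager sees a feature vector $x_t\in\mathbb R^N$, whose first component is 1, and then faces demand $D_t$. Let $\mathcal F_t^-$ be the history before $x_t$ is revealed, including any initial randomization. Let $\mathcal F_t$ be that history together with $x_t$.

**Assumptions:** We keep the labels of DHR.

(a) $D_t=w\cdot x_t+\delta_t$. The errors $\delta_t$ are identically distributed, and $\delta_t$ is independent of $\mathcal F_t$. The features need not be i.i.d.

(b) The unknown vector $w$ lies in a compact box $\Omega_0$.

(c) The features lie in a compact set $\mathbb X\subset\mathbb R_+^N$, and $\|x_t\|\le x_U$ for all $t$.

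(d) The manager searches a compact box $\Omega$ that contains the vector $w^*$ defined below. For all $z\in\Omega$ and $x\in\mathbb X$, we have $\underline\delta\le (z-w)\cdot x\le\overline\delta$.

(e) The error has support $[\underline\delta,\overline\delta]$, distribution function $\Phi$, and a density exceeding $\theta>0$ on its support.

(f) Demand is nonnegative: $w\cdot x+\underline\delta\ge0$ for all $x\in\mathbb X$.

Three conventions of DHR are made explicit here. Their gradient analysis uses the independence in (a) and the inclusion $w^*\in\Omega$. They write (f) as a condition on mean demand, but they interpret it, and use it in their Proposition 1, as positivity of demand itself.

**System Dynamics.** Starting with stock $u_t$, where $u_1=0$, the manager orders up to $y_t\ge u_t$ and observes the sales $\min\{D_t,y_t\}$. Then $u_{t+1}=0$ in the perishable case and $u_{t+1}=(y_t-D_t)^+$ in the nonperishable case. With unit costs $h,b>0$, the expected cost of level $y$ is

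$$\Pi_t(y)=E\big[h(y-D_t)^++b(D_t-y)^+\,\big|\,\mathcal F_t\big].$$

**Clairvoyant Optimal Policy and Objectives.** Let $q=\Phi^{-1}(b/(b+h))$ and $w^*=w+(q,0,\dots,0)$. The clairvoyant level is $y_t^*=w^*\cdot x_t=w\cdot x_t+q$. Since $y_t^*-D_t=q-\delta_t$, the excess cost

$$\ell(r)=\Pi_t(y_t^*+r)-\Pi_t(y_t^*)$$

is the same deterministic function in every period. Its derivative is

$$\ell'(r)=(h+b)\Phi(q+r)-b. \tag{1}$$

Hence $\ell$ is convex and nonnegative, with $\ell(0)=0$. The average expected regret is

$$\mathrm{Regret}_T=E\Big[\frac1T\sum_{t=1}^T\big(\Pi_t(y_t)-\Pi_t(y_t^*)\big)\Big]=\frac1T\sum_{t=1}^TE\,\ell(y_t-y_t^*).$$

## 3 Feature-Based Adaptive Inventory Algorithm

**Algorithm 1: FAI (DHR).**

*Initialization.* Choose $z_1\in\Omega$ and $0<\tilde\theta\le\theta$. Put $\mu=(h+b)\tilde\theta$.

*Main Step.* In period $t$, compute the target $\hat y_t=z_t\cdot x_t$ and order up to $y_t=\max\{\hat y_t,u_t\}$. Then set

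$$z_{t+1}=P_\Omega\Big(z_t-\frac{H_t}{\mu t}\Big),\qquad H_t=\begin{cases}h\,x_t,&D_t<\hat y_t,\\-b\,x_t,&D_t\ge\hat y_t,\end{cases}$$

where $P_\Omega$ is the Euclidean projection onto $\Omega$.

Because $y_t\ge\hat y_t$, sales reveal whether $D_t<\hat y_t$. The update does not involve $u_t$, so the targets are the same in both inventory cases. They are nonnegative by (d) and (f).

The step size $1/(\mu t)$ presumes curvature $\mu$ in every direction. The following condition, of the familiar persistent excitation type, supplies it.

**Assumption (g).** For every $t$, $\;E[x_tx_t^\top\mid\mathcal F_t^-]\succeq(\tilde\theta/\theta)I$.

This holds automatically when $N=1$. For exogenous i.i.d. features whose second moment matrix has smallest eigenvalue $\lambda>0$, it only asks the manager to choose $\tilde\theta\le\lambda\theta$. It also allows correlated and nonstationary features.

## 4 Convergence Rate of the FAI Algorithm

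Define

$$G=\max\{b,h\}\,x_U,\qquad L=\overline\delta-\underline\delta,\qquad \kappa=\frac{L}{E\delta_1-\underline\delta}\ge1.$$

Assumption (e) gives $E\delta_1-\underline\delta\ge\theta L^2/2$, so $\kappa\le2/(\theta L)$. For symmetric errors, $\kappa=2$.

**Theorem 1.** *Under Assumptions (a)–(g), the FAI algorithm satisfies the following bounds for every $T\ge1$.*

*a. With perishable inventory,*

$$\mathrm{Regret}_T\le\frac{G^2}{2\mu T}(1+\log T).$$

*b. With nonperishable inventory and $C_1=(\kappa-1)G^2/\mu$,*

$$\mathrm{Regret}_T\le\kappa\,\frac{G^2}{2\mu T}(1+\log T)\le\frac{G^2}{2\mu T}(1+\log T)+\frac{C_1}{\sqrt T}.$$

Throughout the proof we write

$$r_t=y_t-y_t^*,\qquad \hat r_t=\hat y_t-y_t^*,\qquad v_t=z_t-w^*,$$

so that $\hat r_t=v_t\cdot x_t$. All these variables are bounded.

### 4.1 Perishable Inventory Case

If $q+r\in[\underline\delta,\overline\delta]$, then (1) and (e) give

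$$r\ell'(r)-\ell(r)=\int_0^r\big(\ell'(r)-\ell'(s)\big)\,ds\ge\tfrac12(h+b)\theta r^2.$$

By (d), this applies to $r=\hat r_t$. Moreover, $E[H_t\mid\mathcal F_t]=\ell'(\hat r_t)\,x_t$ by (1). Therefore

$$2E\,\ell(\hat r_t)\le2E[H_t\cdot v_t]-(h+b)\theta\,E(v_t\cdot x_t)^2. \tag{2}$$

Since $v_t$ is $\mathcal F_t^-$-measurable, (g) gives

$$(h+b)\theta\,E(v_t\cdot x_t)^2\ge\mu E\|v_t\|^2. \tag{3}$$

Projection does not increase the distance to $w^*\in\Omega$, so $\|v_{t+1}\|^2\le\|v_t-H_t/(\mu t)\|^2$. Expanding and using $\|H_t\|\le G$,

$$2H_t\cdot v_t\le\mu t\big(\|v_t\|^2-\|v_{t+1}\|^2\big)+\frac{G^2}{\mu t}. \tag{4}$$

Substituting (3) and (4) into (2),

$$2E\,\ell(\hat r_t)\le\mu(t-1)E\|v_t\|^2-\mu t\,E\|v_{t+1}\|^2+\frac{G^2}{\mu t}.$$

The first two terms telescope to a nonpositive number. Hence

$$\sum_{t=1}^TE\,\ell(\hat r_t)\le\frac{G^2}{2\mu}(1+\log T). \tag{5}$$

With perishable inventory $r_t=\hat r_t$, which proves Theorem 1(a). □

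### 4.2 Nonperishable Inventory Case

#### 4.2.1 Contraction of the inherited cost

The next lemma uses neither Assumption (g) nor the update rule.

**Lemma 2.** *Assume (a), (e) and (f). Let $\hat y_t$ be any $\mathcal F_t$-measurable targets with $\underline\delta\le\hat y_t-w\cdot x_t\le\overline\delta$. Let $y_t=\max\{\hat y_t,u_t\}$, with nonperishable inventory. Then, for every $T\ge 1$,*

$$\sum_{t=1}^TE\,\ell(r_t)\le\kappa\sum_{t=1}^TE\,\ell(\hat r_t). \tag{6}$$

**Proof.** Put $\xi_t=(\delta_t-\underline\delta)/L\in[0,1]$. This variable has mean $1/\kappa$ and is independent of $r_t$, which is $\mathcal F_t$-measurable.

The targets are nonnegative, so $r_1=\hat r_1$ and $y_{t+1}=\max\{\hat y_{t+1},\,y_t-D_t\}$. Subtracting $y_{t+1}^*$ and using (f),

$$r_{t+1}=\max\{\hat r_{t+1},\;r_t-\delta_t-w\cdot x_{t+1}\}\le\max\{\hat r_{t+1},\;r_t-L\xi_t\}. \tag{7}$$

Every $\hat r_t$ is at most $\overline\delta-q\le L$, so induction on (7) gives $r_t\le L$. It follows that $r_t-L\xi_t\le(1-\xi_t)r_t$, and so

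$$\hat r_{t+1}\le r_{t+1}\le\max\{\hat r_{t+1},\;(1-\xi_t)r_t\}.$$

Thus $r_{t+1}$ lies on the segment with endpoints $\hat r_{t+1}$ and $(1-\xi_t)r_t$. Since $\ell$ is convex and nonnegative with $\ell(0)=0$,

$$\ell(r_{t+1})\le\max\big\{\ell(\hat r_{t+1}),\;\ell\big((1-\xi_t)r_t\big)\big\}\le\ell(\hat r_{t+1})+(1-\xi_t)\,\ell(r_t). \tag{8}$$

Take expectations, sum over $t<T$, and add $E\,\ell(r_1)=E\,\ell(\hat r_1)$. This gives

$$\sum_{t=1}^TE\,\ell(r_t)\le\sum_{t=1}^TE\,\ell(\hat r_t)+\Big(1-\frac1\kappa\Big)\sum_{t=1}^TE\,\ell(r_t),$$

which rearranges to (6). □

#### 4.2.2 Proof of Theorem 1(b)

By (d), Lemma 2 applies to the FAI targets. Combining (5) and (6) gives the first inequality. The second follows from $1+\log T\le2\sqrt T$. □

## 5 Matrix Step Algorithm

We now show that Assumption (g) cannot simply be deleted from Theorem 1, and then remove it by changing the step size.

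### 5.1 Motivation

Theorem 2 of DHR asserts part (a) and the final bound of part (b) under (a)–(f) alone. It rests on their Lemma 3, which claims that $z\mapsto\Pi_t(z\cdot x_t)$ is strongly convex. For $N\ge2$, however, this function is constant in directions orthogonal to $x_t$. The proof of that lemma uses $(v\cdot x_t)^2\ge\|v\|^2\|x_t\|^2$, which reverses the Cauchy–Schwarz inequality. The theorem itself also fails, where $C_1$ is understood to be independent of $T$, as the stated rate requires.

**Proposition 3.** *Let $h=b=1$, and fix any $0<\tilde\theta\le\theta<1/4$.*

*a. There is an instance satisfying (a)–(f) on which FAI has $\mathrm{Regret}_T\ge(\mu/144)^2\,T^{-1/4}$ for all $T$, in both inventory cases.*

*b. For every sufficiently large $T$, there is an instance satisfying (a)–(f), with i.i.d. features and positive definite $E[x_tx_t^\top]$, on which the bound of Theorem 1(a) fails.*

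**Proof.** Take $N=2$, $\Omega=\Omega_0=[4,5]^2$, $w=(4,4)$, $z_1=(5,5)$ and $\mathbb X=\{1\}\times[0,1]$. Let $\delta_t$ be uniform on $[-2,2]$. Demand is at least 2, and $|(z-z')\cdot x|\le2$ for all $z,z'\in\Omega$ and $x\in\mathbb X$. Also $q=0$ and $w^*=w$, so (a)–(f) hold. By (1), $\ell(r)=r^2/4$ for $|r|\le2$.

If $y_t=\hat y_t$, then $y_t-D_t=\hat r_t-\delta_t\le4\le\hat y_{t+1}$. By induction every target is reached, so the two inventory cases coincide.

Let $x_t=(1,a_t\eta_t)$, where the $\eta_t$ are i.i.d. uniform on $\{0,1\}$ and independent of the errors. The numbers $a_t\in(0,1]$ are nonincreasing and satisfy

$$\sum_{t=1}^T\frac{a_t}{\mu t}\le\frac12. \tag{9}$$

Projection onto a box acts coordinatewise, so step $t$ changes the second coordinate of $z_t$ by at most $a_t/(\mu t)$. Hence $v_{t,2}\ge1/2$ for all $t\le T$. Given $\mathcal F_t^-$, the variable $\hat r_t=v_{t,1}+v_{t,2}a_t\eta_t$ then has variance at least $a_t^2/16$. Consequently

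$$\mathrm{Regret}_T\ge a_T^2/64.$$

For part (a), take $a_t=\mu t^{-1/8}/18$. Condition (9) holds for every $T$ because $\sum_{t\ge1}t^{-9/8}\le9$.

For part (b), take the constant sequence $a_t=\mu/(2+2\log T)$, which also satisfies (9). The features are i.i.d., and $\det E[x_tx_t^\top]=a_t^2/4>0$. The regret is at least $\mu^2/(256(1+\log T)^2)$. Since $x_U^2\le2$, the bound of Theorem 1(a) is at most $(1+\log T)/(\mu T)$, which is smaller for large $T$. □

Part (b) shows that positive definiteness alone is not enough. The step size must also reflect the size of the smallest eigenvalue, as it does in (g).

### 5.2 Matrix step approach

In the counterexample, the steps become small before the second coefficient has been learned. The remedy is to shrink the step in each direction according to the data seen in that direction. Write $\|v\|_V^2=v^\top Vv$.

**Algorithm 2: Matrix Step Algorithm.**

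*Initialization.* Choose $z_1$ and $\mu$ as in Algorithm 1. Put $V_0=I$.

*Main Step.* Compute $\hat y_t$, $y_t$ and $H_t$ as in Algorithm 1. Then set

$$V_t=V_{t-1}+x_tx_t^\top,\qquad z_{t+1}=\arg\min_{z\in\Omega}\big\|z-\big(z_t-\mu^{-1}V_t^{-1}H_t\big)\big\|_{V_t}.$$

**Theorem 4.** *Assume only (a)–(f), and let $\Delta$ be the diameter of $\Omega$. For every $T\ge1$, Algorithm 2 with perishable inventory satisfies*

$$\mathrm{Regret}_T\le\frac1{2T}\Big[\mu\Delta^2+\frac{\max\{b,h\}^2N}{\mu}\log\Big(1+\frac{Tx_U^2}{N}\Big)\Big].$$

*With nonperishable inventory, the regret is at most $\kappa$ times this bound.*

The proof reuses (2) and Lemma 2, and is given in the Appendix.

## 6 Conclusion

The cost of carry-over in this model is controlled by the single inequality (8). Together with the standard gradient descent calculation, it proves the bounds of DHR under a nondegeneracy condition that cannot be dropped, and it improves their nonperishable rate to $O(\log T/T)$. Because (8) does not depend on how the targets are chosen, it also applies to other learning rules, including one that handles arbitrary features.

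## References

Ding, J., Huh, W. T., and Rong, Y. (2021). Feature-based nonparametric inventory control with censored demand. *Working paper*.

Ding, J., Huh, W. T., and Rong, Y. (2024). Feature-based inventory control with censored demand. *Manufacturing & Service Operations Management*, 26(3):1157–1172.

Han, Z., Ding, Z., and Zhang, J. (2026). Learning to price and stock under contextual and censored demand. arXiv:2609.06083.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192.

Hihat, M., Gaïffas, S., Garrigos, G., and Bussy, S. (2023). Online inventory problems: Beyond the i.i.d. setting with online convex optimization. *Advances in Neural Information Processing Systems*, 36.

Huh, W. T. and Rusmevichientong, P. (2009). A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*, 34(1):103–123.

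Lyu, J., Xie, J., Yuan, S., and Zhou, Y. (2024). A minibatch-SGD-based learning meta-policy for inventory systems with myopic optimal policy. *Preprint*.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

Pineci, A. and Xu, Y. (2026). Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679.

Shi, C., Chen, W., and Duenyas, I. (2016). Nonparametric data-driven algorithms for multiproduct inventory systems with censored demand. *Operations Research*, 64(2):362–370.

Xu, J. and Wang, Y.-X. (2021). Logarithmic regret in feature-based dynamic pricing. arXiv:2102.10221.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, pages 928–936.

## Appendix

**Proof of Theorem 4.** Put $m=\max\{b,h\}$ and $s_t=x_t^\top V_t^{-1}x_t$. Projection in the norm $\|\cdot\|_{V_t}$ does not increase the distance to $w^*$ in that norm. Expanding the square as in (4),

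$$2H_t\cdot v_t\le\mu\big(\|v_t\|_{V_t}^2-\|v_{t+1}\|_{V_t}^2\big)+\frac{m^2}{\mu}s_t.$$

Inequality (2) remains valid, since it used neither (g) nor the update rule. We also have $\|v_t\|_{V_t}^2=\|v_t\|_{V_{t-1}}^2+(v_t\cdot x_t)^2$ and $\mu\le(h+b)\theta$. Hence

$$2E\,\ell(\hat r_t)\le\mu E\|v_t\|_{V_{t-1}}^2-\mu E\|v_{t+1}\|_{V_t}^2+\frac{m^2}{\mu}Es_t.$$

Summed over $t\le T$, the first two terms telescope to at most $\mu E\|v_1\|^2\le\mu\Delta^2$.

For the last term, $\det V_{t-1}=\det(V_t-x_tx_t^\top)=(1-s_t)\det V_t$. Therefore

$$s_t\le-\log(1-s_t)=\log\det V_t-\log\det V_{t-1}.$$

Summing, and applying the arithmetic–geometric mean inequality to the eigenvalues of $V_T$,

$$\sum_{t=1}^Ts_t\le\log\det V_T\le N\log\frac{\operatorname{tr}V_T}{N}\le N\log\Big(1+\frac{Tx_U^2}{N}\Big).$$

This proves the perishable bound. The targets do not depend on carry-over and satisfy the hypothesis of Lemma 2 by (d), so the nonperishable bound follows from (6). □
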